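\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Proof of the R\'enyi Bounds for Exact Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hill, Alajaji, and Linder bounded the Campbell cost $L(t)$ of exact sampling from below and from above by R\'enyi divergences between the target $P$ and the proposal $Q$. We give short, self-contained proofs of both bounds, for all $P\ll Q$ and $t>0$, with constants at least as good as theirs. With $\alpha=\frac{1}{1+t}$, one application of the triangle inequality gives $L(t)\ge D_{1/\alpha}(P\|Q)$, which implies both of their lower bounds. The upper bound follows from computing the probability that the Poisson functional representation selects a given sample. The asymptotic cost per sample is then $D_{1/\alpha}(P\|Q)$ whenever a divergence of some higher order is finite. We show that this formula can fail without such an assumption, and we determine exactly when it holds. The triangle inequality also gives a one-shot form of their lower bound for causal samplers whose index has a nonincreasing distribution.
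\end{abstract}

\section{Introduction}
In exact sampling, a sender and a receiver both see an independent and identically distributed (i.i.d.) sequence $\{U_i\}_{i\ge1}$ drawn from $Q$. The sender picks an index $K$ for which $U_K$ has a prescribed law $P$, and describes $K$ with a uniquely decodable binary code. If the codeword of $k$ has length $n_k$, the Campbell cost of order $t>0$ is~\cite{campbell}
\begin{equation}
L(t)=\frac1t\log \E\big[2^{t n_K}\big].
\end{equation}

The main result of Hill, Alajaji, and Linder~\cite[Thms.~1 and~2]{hal} is a pair of bounds on this cost. Every sampler pays at least $D_{1+t}(P\|Q)$ minus a constant depending on $t$. For each $\epsilon>0$, the Poisson functional representation pays at most $(1+\epsilon)D_{1+(1+\epsilon)t}(P\|Q)$ plus a constant depending on $t$ and $\epsilon$.

We derive both bounds from the \emph{selection probabilities} $a_k(u)=\Prob(K=k\mid U_k=u)$. These functions lie between $0$ and $1$, and they add up to $\mathrm{d}P/\mathrm{d}Q$. The lower bound is the triangle inequality for this sum. For the Poisson functional representation the sum is a geometric series, and the upper bound follows from the inequalities of Jensen and H\"older.

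Section~\ref{sec:prelim} fixes the setting and states the results of~\cite{hal}. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the complete proofs of the two bounds. Section~\ref{sec:asym} treats product distributions and causal samplers. The appendix deals with a boundary case of the asymptotic formula and is used nowhere else.

\textit{Notation:} We write $\log$ and $\ln$ for the binary and natural logarithms, $\Gamma$ for the gamma function, and $x^+=\max\{x,0\}$. The norm of $L^\lambda(Q)$ is $\|\cdot\|_\lambda$. We set $0^0=1$ and $x/0=\infty$ for $x>0$. Entropies, divergences, and costs may be infinite. The parameters $t>0$ and $0<\alpha<1$ are always linked by $\alpha=\frac1{1+t}$, so that $t\alpha=1-\alpha$.

\section{Preliminaries and Contributions Summary}\label{sec:prelim}
\subsection{R\'enyi Information Measures}
Let $P\ll Q$ be probability measures on a Polish space $\mathcal U$, and let $r=\mathrm{d}P/\mathrm{d}Q$. Let $K$ take values in $\mathbb N=\{1,2,\dots\}$, with $p_k=\Prob(K=k)$. The R\'enyi entropy of order $\alpha$ and the R\'enyi divergence of order $\lambda\in(1,\infty]$ are defined by
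\begin{equation}\label{eq:defs}
2^{(1-\alpha)H_\alpha(K)}=\sum_k p_k^\alpha,
\qquad
2^{(1-1/\lambda)D_\lambda(P\|Q)}=\|r\|_\lambda .
\end{equation}
The entropy is nonincreasing in its order. The divergence is nondecreasing in its order and additive over products~\cite{veh}. Campbell's coding theorem relates the entropy to the cost.

\begin{proposition}[Campbell~\cite{campbell}]\label{prop:campbell}
Every uniquely decodable code for $K$ has $L(t)\ge H_\alpha(K)$. The infimum of $L(t)$ over such codes is at most $H_\alpha(K)+1$.
\end{proposition}

Outside the appendix we need only the first statement. It follows from the inequalities of H\"older and Kraft--McMillan, since $\sum_k p_k^\alpha=\sum_k(p_k2^{tn_k})^\alpha(2^{-n_k})^{1-\alpha}\le 2^{(1-\alpha)L(t)}$.

\subsection{Problem Setup}
An \emph{exact sampler} with proposal $Q$ and target $P$ is any random index $K$, defined jointly with the i.i.d.\ sequence $U_i\sim Q$, for which $U_K\sim P$. It may use private randomness. Its selection probability $a_k$ is the density of the measure $B\mapsto\Prob(K=k,\,U_k\in B)$ with respect to $Q$. This measure is at most $Q$ and has total mass $p_k$, and the sum of these measures over $k$ is the law of $U_K$. Thus, $Q$-almost everywhere,
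\begin{equation}\label{eq:facts}
0\le a_k\le1,\qquad \int a_k\dd Q=p_k,\qquad \sum_k a_k=r .
\end{equation}

A sampler is \emph{causal} if $K$ is a stopping time for the sequence, with independent private randomness allowed. In that case $\{K\ge k\}$ is independent of $U_k$. We write $L_n^*(t)$ for the infimum of $L(t)$ over all codes and all exact samplers, causal or not, with proposal $Q^{\otimes n}$ and target $P^{\otimes n}$.

\subsection{Prior Work}
Harsha et al.~\cite{harsha} showed, for discrete distributions, that the least expected message length is $D(P\|Q)$ up to a logarithmic term. Li and El Gamal~\cite{sfrl} treated general distributions with the following sampler; see also Maddison~\cite{maddison}.

\begin{definition}[Poisson functional representation]\label{def:pfr}
Take the arrival times $T_1<T_2<\cdots$ of a rate-one Poisson process independent of $\{U_i\}$, and let $K$ be the index $i$ that minimizes $T_i/r(U_i)$.
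\end{definition}

Li and Anantharam~\cite{la} proved that this index is conditionally geometric given $U_K$. Liu and Verd\'u~\cite{lv} bounded the moments of the index for causal and noncausal samplers. Building on these two papers, Hill, Alajaji, and Linder proved that every exact sampler and code satisfy~\cite[Thm.~1]{hal}
\begin{equation}\label{eq:oldlower}
L(t)\ge\max\Big\{D_{1/\alpha}(P\|Q)+\frac{\alpha\log\alpha}{1-\alpha}-1,\;\;
D_{2-\alpha}(P\|Q)-\frac{\log(2-\alpha)}{1-\alpha}\Big\}.
\end{equation}
For $\epsilon>0$ put $s=(1+\epsilon)t$, so that $1+s=\frac{1+\epsilon(1-\alpha)}{\alpha}$. They also proved that the index of Definition~\ref{def:pfr} has a code with~\cite[Thm.~2]{hal}
\begin{equation}\label{eq:oldupper}
L(t)\le(1+\epsilon)D_{1+s}(P\|Q)+c_1(\alpha,\epsilon),
\end{equation}
where, in terms of $s$ and $t$,
\begin{equation*}
c_1(\alpha,\epsilon)=\log\Big(1+\frac1\epsilon\Big)+
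\begin{cases}
1+(1+\epsilon)\log e, & s<1,\\[2pt]
4+3\epsilon-\frac2t+\frac1t\log\Gamma(1+s), & s\ge1.
\end{cases}
\end{equation*}

More recently, Flamich, Hill, Alajaji, and Linder~\cite[Thm.~3]{fhal} determined the Campbell cost of channel simulation up to a constant depending on $\alpha$. Their answer is a R\'enyi version of a quantity built from the channel simulation divergence of Goc and Flamich~\cite{gf}. Their codes may depend on the common randomness, whereas the code in~\eqref{eq:oldupper} may not. They also report a related characterization for exact sampling by Fan and Wagner~\cite{fw}, which we know only through their description. Our aim is a simple proof of~\eqref{eq:oldlower} and~\eqref{eq:oldupper}, and we claim no numerical improvement on these later results.

\subsection{Contributions}
\begin{itemize}
\item We prove $L(t)\ge H_\alpha(K)\ge D_{1/\alpha}(P\|Q)$ in one line from~\eqref{eq:facts}. The proof of~\eqref{eq:oldlower} in~\cite{hal} sorts the probabilities of $K$, bounds the moments of the sorted index by moving probability mass, and then gives a separate argument for each term of the maximum, one of them through optimal one-to-one codes. None of these steps is needed.
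\item We prove~\eqref{eq:oldupper} with one chain of inequalities for all $\alpha$ and $\epsilon$. The proof in~\cite{hal} has two chains, which rest on a moment bound and on the geometric law, both quoted from~\cite{la}. We use only textbook properties of the Poisson process, and the exactness of the sampler comes out of the same computation.
\item We obtain the asymptotic formula of~\cite[Thm.~4]{hal} in every case in which it is true, and we identify the exceptions.
\item For causal samplers with nonincreasing $p_k$, we prove a one-shot bound that implies~\cite[Thm.~5]{hal}. It requires no change of measure and no law of large numbers.
\end{itemize}

Several ingredients come from earlier work. The inequality $a_k\le1$ is, in an equivalent form, the starting point of the converse in~\cite{hal}, which follows~\cite{lv}. A mixture representation of the density ratio also underlies the Shannon converse in~\cite[Thm.~4]{fhal}. The geometric law in Lemma~\ref{lem:pfr} is that of~\cite{la}, for which we give a direct derivation. The power-law code, the reduction to a moment of $K$, and the estimate $b\le1+r$ below are taken from~\cite{hal}.

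\section{Lower Bound on the Campbell Cost}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $P\ll Q$ and $t>0$. For every exact sampler $K$ and every uniquely decodable code,
\begin{equation}
L(t)\ge H_\alpha(K)\ge D_{1/\alpha}(P\|Q).
\end{equation}
\end{theorem}

This implies~\eqref{eq:oldlower}, because both additive constants there are negative and $2-\alpha\le1/\alpha$.

\begin{proof}
The first inequality is Proposition~\ref{prop:campbell}. By~\eqref{eq:facts}, $\int a_k^{1/\alpha}\dd Q\le\int a_k\dd Q=p_k$. The triangle inequality in $L^{1/\alpha}(Q)$ therefore gives
\begin{equation*}
2^{(1-\alpha)D_{1/\alpha}(P\|Q)}=\Big\|\sum_k a_k\Big\|_{1/\alpha}\le\sum_k\|a_k\|_{1/\alpha}\le\sum_kp_k^\alpha=2^{(1-\alpha)H_\alpha(K)}.\qedhere
\end{equation*}
\end{proof}

\section{Upper Bound using the Poisson Functional Representation}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $P\ll Q$ and $t,\epsilon>0$. Put $s=(1+\epsilon)t$ and $\gamma_s=\max\{1,\Gamma(1+s)\}$. The index $K$ of Definition~\ref{def:pfr} is an exact sampler, and a prefix code depending only on $\epsilon$ achieves
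\begin{equation}
L(t)\le(1+\epsilon)D_{1+s}(P\|Q)+c(\alpha,\epsilon),
\qquad
c(\alpha,\epsilon)=2+\epsilon+\log\Big(1+\frac1\epsilon\Big)+\frac1t\log\gamma_s .
\end{equation}
\end{theorem}

This implies~\eqref{eq:oldupper}. Indeed, $c_1-c=(1+\epsilon)(\log e-1)>0$ when $s<1$, and $c_1-c=2(s-1)/t\ge0$ when $s\ge1$.

We first compute the selection probabilities. With $U\sim Q$, let
\begin{equation*}
b(u)=\E\big[\max\{r(u),r(U)\}\big],\qquad\text{so that}\qquad \max\{1,r\}\le b\le1+r .
\end{equation*}

\begin{lemma}\label{lem:pfr}
In Definition~\ref{def:pfr} a unique minimizer exists almost surely, $U_K\sim P$, and
\begin{equation}\label{eq:ak}
a_k=\frac rb\Big(1-\frac1b\Big)^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $U_k=u$, and write $y=r(u)$ and $b=b(u)$. If $y=0$, then $k$ is not a unique minimizer, in agreement with~\eqref{eq:ak}. Let $y>0$, and condition also on $T_k=x$. Then $k$ is the unique minimizer exactly when
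\begin{equation}\label{eq:win}
T_i>x\,r(U_i)/y\qquad\text{for all } i\ne k .
\end{equation}
As an unordered set, the $k-1$ earlier arrivals are independent and uniform on $[0,x]$. Independently of them, the later arrivals form a rate-one Poisson process on $(x,\infty)$. All these arrivals carry independent marks with law $Q$.

Each earlier arrival therefore satisfies~\eqref{eq:win} with probability $\E[(1-r(U)/y)^+]=(b-1)/y$. By the marking theorem~\cite{kingman}, the number of later arrivals that violate~\eqref{eq:win} is Poisson with mean $x\,\E[(r(U)/y-1)^+]=x(b/y-1)$. Now average over $T_k$, a sum of $k$ independent unit exponentials. The probability of~\eqref{eq:win} given $U_k=u$ is
\begin{equation*}
\Big(\frac{b-1}{y}\Big)^{k-1}\E\big[e^{-(b/y-1)T_k}\big]
=\Big(\frac{b-1}{y}\Big)^{k-1}\Big(\frac yb\Big)^{k}
=\frac yb\Big(1-\frac1b\Big)^{k-1}.
\end{equation*}
These probabilities sum over $k$ to $r(u)$, which has $Q$-integral one. Hence a unique minimizer exists almost surely, and $U_K$ has density $r$.
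\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A geometric variable $G$ on $\mathbb N$ with mean $m$ satisfies $\E[G^s]\le\gamma_sm^s$. For $s\le1$ this is Jensen's inequality. For $s\ge1$, take $G$ independent of $\{T_i\}$. Then $T_G$, the first arrival after thinning to rate $1/m$, is exponential with mean $m$. Since $G=\E[T_G\mid G]$, Jensen's inequality gives $\E[G^s]\le\E[T_G^s]=\Gamma(1+s)m^s$.

By~\eqref{eq:ak}, it follows that $\sum_kk^sa_k\le\gamma_s\,r\,b^s$. Also $\|b\|_{1+s}\le1+\|r\|_{1+s}\le2\|r\|_{1+s}$. Integrating and applying H\"older's inequality, we get
\begin{equation}\label{eq:moment}
\E[K^s]\le\gamma_s\int r\,b^s\dd Q\le\gamma_s\|r\|_{1+s}\|b\|_{1+s}^s\le\gamma_s2^s\|r\|_{1+s}^{1+s}=\gamma_s\,2^{s(D_{1+s}(P\|Q)+1)} .
\end{equation}

The lengths $n_k=\lceil(1+\epsilon)\log k+\log(1+1/\epsilon)\rceil$ satisfy Kraft's inequality, because $\sum_kk^{-1-\epsilon}\le1+1/\epsilon$. A prefix code with these lengths has $L(t)\le\frac1t\log\E[K^s]+\log(1+1/\epsilon)+1$. Substituting~\eqref{eq:moment} proves the theorem.
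\end{proof}

\section{Asymptotic Results}\label{sec:asym}
The optimal rate follows from the two one-shot bounds, as in~\cite{hal}.

\begin{theorem}\label{thm:rate}
Let $P\ll Q$ and $t>0$. If $D_\lambda(P\|Q)<\infty$ for some $\lambda>1/\alpha$, or if $D_{1/\alpha}(P\|Q)=\infty$, then
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\frac{L_n^*(t)}{n}=D_{1/\alpha}(P\|Q).
\end{equation}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} and additivity give
\begin{equation*}
D_{1/\alpha}(P\|Q)\le \frac{L_n^*(t)}{n}\le(1+\epsilon)D_{1+s}(P\|Q)+\frac{c(\alpha,\epsilon)}{n}.
\end{equation*}
The left inequality settles the infinite case. Otherwise let $n\to\infty$ and then $\epsilon\to0$. For small $\epsilon$ we have $r^{1+s}\le1+r^\lambda$, so $D_{1+s}(P\|Q)\to D_{1/\alpha}(P\|Q)$ by dominated convergence.
\end{proof}

In~\cite[Thm.~4]{hal}, formula~\eqref{eq:rate} is stated for all $P\ll Q$. The proof there uses right continuity of the divergence at order $1/\alpha$, which holds precisely in the two cases of Theorem~\ref{thm:rate}. In the remaining case the formula can be false. The next result says when.

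\begin{proposition}\label{prop:boundary}
Let $P\ll Q$ and $t>0$, and put $\Lambda(r)=\int_0^\infty Q(r>y)^\alpha\dd y$. If $\Lambda(r)<\infty$, then~\eqref{eq:rate} holds. If $\Lambda(r)=\infty$, then $L_n^*(t)=\infty$ for every $n$. Thus~\eqref{eq:rate} fails exactly when $D_{1/\alpha}(P\|Q)<\infty$ and $\Lambda(r)=\infty$.
\end{proposition}

\begin{proof}
See the appendix.
\end{proof}

For an example of failure, let $Q$ be uniform on $(0,1)$ and let $r$ be a density with $Q(r>y)=(y\ln y)^{-1/\alpha}$ for all large $y$. Then $D_{1/\alpha}(P\|Q)$ is finite because $\int^\infty y^{-1}(\ln y)^{-1/\alpha}\dd y$ converges, while $\Lambda(r)$ is infinite because $\int^\infty(y\ln y)^{-1}\dd y$ diverges.

For a causal sampler, the bound $a_k\le1$ improves to $a_k\le\Prob(K\ge k)$. This lets us run the proof of Theorem~\ref{thm:lower} in a larger norm.

\begin{theorem}\label{thm:causal}
Let $P\ll Q$ and $t>0$. Let $K$ be a causal exact sampler with $p_1\ge p_2\ge\cdots$. Then every uniquely decodable code satisfies
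\begin{equation}
L(t)\ge H_\alpha(K)\ge D_\beta(P\|Q),\qquad
\beta=\begin{cases}\frac{\alpha}{2\alpha-1}, & \frac12<\alpha<1,\\[2pt] \infty, & 0<\alpha\le\frac12.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Since $H_\alpha$ is nonincreasing in $\alpha$, we may assume $\alpha\ge\frac12$. Then $t\le1$ and $1/\beta=1-t$. We may also assume that $Z=\sum_kp_k^\alpha$ is finite. Causality and monotonicity give $a_k\le\sum_{j\ge k}p_j\le Zp_k^{1-\alpha}$. Hence
\begin{equation*}
\|a_k\|_\beta\le\|a_k\|_1^{1-t}\|a_k\|_\infty^t\le Z^tp_k^{1-t\alpha}=Z^tp_k^\alpha .
\end{equation*}
By the triangle inequality, $2^{tD_\beta(P\|Q)}=\|r\|_\beta\le Z^{1+t}=2^{tH_\alpha(K)}$.
\end{proof}

Applied to product distributions, Theorem~\ref{thm:causal} shows that such samplers pay at least $nD_\beta(P\|Q)$ for every $n$. This gives~\cite[Thm.~5]{hal} without its finiteness assumption.

\begin{remark}
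The stopping-time condition is paraphrased in~\cite{hal} as independence of $\{K\ge k\}$ from $U_{k+1},U_{k+2},\dots$. If only this is assumed, then $a_k\le\Prob(K\ge k-1)$, and so $\|a_k\|_\beta\le Z^tp_{k-1}^\alpha$ for $k\ge2$. The proof then gives $\|r\|_\beta\le2Z^{1+t}$, and the asymptotic conclusion is unchanged.
\end{remark}

\section{Conclusion}
An exact sampler splits $\mathrm{d}P/\mathrm{d}Q$ into functions bounded by one, whose integrals are the probabilities of the index. Since the R\'enyi divergence is a multiple of the logarithm of a norm, the lower bound on the Campbell cost is a triangle inequality. For the Poisson functional representation these functions have a closed form, from which the upper bound follows. We have not revisited the secondary results of~\cite{hal} on universal codes and channel simulation, and our causal bound keeps their monotonicity assumption.

\appendix[Proof of Proposition~\ref{prop:boundary}]
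For $f\ge0$ let $\Lambda(f)=\int_0^\infty Q(f>y)^\alpha\dd y$, with $Q^{\otimes n}$ in place of $Q$ for functions on $\mathcal U^n$. This is a constant multiple of the Lorentz $L^{1/\alpha,1}$ norm, so it satisfies the triangle inequality~\cite[Ch.~4]{bs}. By monotone convergence it does so for countable sums as well.

\emph{Step 1: comparison with the entropy.} We show that
\begin{equation}\label{eq:sandwich}
\Lambda(r)\le\sum_kp_k^\alpha\le C_\alpha\Lambda(r),
\end{equation}
where the left inequality holds for every exact sampler, the right one holds for the Poisson functional representation, and $C_\alpha$ depends only on $\alpha$. The function $y\mapsto Q(r>y)$ is the width function of~\cite{gf}, and~\eqref{eq:sandwich} is a constant-gap bound of the kind obtained in~\cite{fhal,fw}. We include a proof for completeness and claim no priority for it.

Jensen's inequality on $[0,1]$ gives $\Lambda(a_k)\le p_k^\alpha$, and the left inequality follows by the triangle inequality. For the right one, Lemma~\ref{lem:pfr} and $r\le b\le1+r$ give
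\begin{equation*}
a_k\le e^{-(k-1)/(1+r)}\le\sum_{j\ge1}e^{1-j}\,\mathbf 1\{j(1+r)>k-1\},
\end{equation*}
where the term $j=1+\lfloor(k-1)/(1+r)\rfloor$ alone suffices. Integrate, use the subadditivity of $x\mapsto x^\alpha$, and sum over $k$. Since $\sum_{k\ge1}Q(f>k-1)^\alpha\le1+\Lambda(f)$ and $\Lambda(j(1+r))=j+j\Lambda(r)$, we obtain
\begin{equation*}
\sum_kp_k^\alpha\le\sum_{j\ge1}e^{\alpha(1-j)}\big(1+j+j\Lambda(r)\big).
\end{equation*}
As $\Lambda(r)\ge\int r\dd Q=1$, we may take $C_\alpha=3\sum_{j\ge1}je^{\alpha(1-j)}$.

\emph{Step 2: the case $\Lambda(r)=\infty$.} The density of $P^{\otimes n}$ is $r^{\otimes n}(u_1,\dots,u_n)=\prod_ir(u_i)$. We have $Q(r\ge1)>0$ and
\begin{equation*}
Q^{\otimes n}(r^{\otimes n}>y)\ge Q(r\ge1)^{n-1}Q(r>y).
\end{equation*}
Hence $\Lambda(r^{\otimes n})=\infty$, and $L_n^*(t)=\infty$ by~\eqref{eq:sandwich} and Proposition~\ref{prop:campbell}.

\emph{Step 3: the case $\Lambda(r)<\infty$.} We use the inequality $\Lambda(f\otimes g)\le\Lambda(f)\Lambda(g)$, a form of O'Neil's tensor product theorem~\cite{oneil}. To check it, let $f=\sum_iw_i\mathbf 1_{A_i}$ be a finite sum with $w_i>0$ and nested sets $A_i$. Then $\Lambda(f)=\sum_iw_iQ(A_i)^\alpha$ and $\Lambda(\mathbf 1_{A_i}\otimes g)=Q(A_i)^\alpha\Lambda(g)$, so the triangle inequality gives the claim. General $f$ follows by monotone convergence.

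Put $\rho=\|r\|_{1/\alpha}\ge1$, which is finite by Theorem~\ref{thm:lower} and~\eqref{eq:sandwich}. For $M>1$ write $r=g+h$ with $g=\min\{r,M\}$. Then
\begin{equation*}
\delta_M=\Lambda(h)=\int_M^\infty Q(r>y)^\alpha\dd y\longrightarrow0\qquad(M\to\infty).
\end{equation*}
By Markov's inequality, $Q^{\otimes m}(g^{\otimes m}>y)^\alpha\le\min\{1,\rho^m/y\}$, and the left side vanishes for $y\ge M^m$. Thus $\Lambda(g^{\otimes m})\le(1+m\ln M)\rho^m$. Expanding $(g+h)^{\otimes n}$, and noting that $\Lambda$ is invariant under permutations of the coordinates, we get
\begin{equation*}
\Lambda(r^{\otimes n})\le\sum_{m=0}^n\binom nm(1+m\ln M)\rho^m\delta_M^{\,n-m}\le(1+n\ln M)(\rho+\delta_M)^n .
\end{equation*}
By~\eqref{eq:sandwich} and Proposition~\ref{prop:campbell}, $\limsup_nL_n^*(t)/n\le\frac1{1-\alpha}\log(\rho+\delta_M)$. The right side tends to $D_{1/\alpha}(P\|Q)$ as $M\to\infty$, and Theorem~\ref{thm:lower} supplies the matching lower bound. \hfill$\square$

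\begin{thebibliography}{99}
\bibitem{campbell} L. L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Information and Control}, vol.~8, no.~4, pp.~423--429, 1965.
\bibitem{hal} S. Hill, F. Alajaji, and T. Linder, ``Communication complexity of exact sampling under R\'enyi information,'' arXiv:2506.12219.
\bibitem{veh} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~3797--3820, 2014.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~438--449, 2010.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.
\bibitem{maddison} C. J. Maddison, ``A Poisson process model for Monte Carlo,'' in \emph{Perturbations, Optimization, and Statistics}. MIT Press, 2016, pp.~193--232.
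\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, pp.~2624--2651, 2021.
\bibitem{lv} J. Liu and S. Verd\'u, ``Rejection sampling and noncausal sampling under moment constraints,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, pp.~1565--1569.
\bibitem{fhal} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{gf} D. Goc and G. Flamich, ``On channel simulation with causal rejection samplers,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024, pp.~1682--1687.
\bibitem{fw} Fan and Wagner, work on exact sampling cited as reference~20 of~\cite{fhal}.
\bibitem{kingman} J. F. C. Kingman, \emph{Poisson Processes}. Oxford: Clarendon Press, 1993.
\bibitem{bs} C. Bennett and R. Sharpley, \emph{Interpolation of Operators}. Boston: Academic Press, 1988.
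\bibitem{oneil} R. O'Neil, ``Integral transforms and tensor products on Orlicz spaces and $L(p,q)$ spaces,'' \emph{J. Analyse Math.}, vol.~21, pp.~1--276, 1968.
\end{thebibliography}

\end{document}
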